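# Recovery of pairs of Gaussian paths from their nonsense correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pair $X=(X_1,X_2)$ of paths on $[0,1]$, let $\rho_n$ be the Pearson correlation of their values at the times $k/n$. For standard or fractional Brownian motions, $\rho_n$ converges to Yule's nonsense correlation $\rho$, from which the true correlation $r$ cannot be recovered. Ernst, Viens and Yan proposed to look for $r$ in the error $\rho_n-\rho$. We ask what the numbers $\rho_n$ reveal when all frequencies $n$ are taken together and nothing else is observed.

We answer this for every Hurst parameter $H\in(0,1)$. Almost surely, any tail of the sequence $(\rho_n)$ determines $H$ and $r$. Up to exchanging the coordinates and changing the overall sign, it also determines the unordered pair $\{X(t),X(1-t)\}$ for every $t$, and it contains nothing more. If $H\ge 1/2$, the paths themselves are determined up to these symmetries. If $H<1/2$, their conditional law given the sequence has no atoms.

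**Keywords:** Yule's nonsense correlation, fractional Brownian motion, Riemann sums, identifiability, Toeplitz determinants

**Mathematics Subject Classification:** 60G22, 60F15, 62H20, 62M07

## 1 Introduction

For continuous functions $x_1,x_2$ on $[0,1]$, put $\bar x_i=\int_0^1x_i\,dt$ and $D_i=\int_0^1(x_i-\bar x_i)^2dt$. Their empirical correlation is
$$\rho=\frac{1}{\sqrt{D_1D_2}}\int_0^1(x_1-\bar x_1)(x_2-\bar x_2)\,dt .$$
It is the limit of $\rho_n$, the Pearson correlation of the $n\ge2$ points $(x_1(k/n),x_2(k/n))$, $0\le k<n$. Yule [16] observed that such correlations are widely dispersed for independent random walks. Phillips [13] identified the Brownian limit, and Ernst, Shepp and Wyner [6] computed its variance. Pillai [14] recently found its density and showed that it carries only finite Fisher information about the true correlation $r$.

Ernst, Viens and Yan [7] turned to the discretization error. For $H\ge1/2$ they proved that $\rho_n-\rho$ is the sum of a term $\mu/n$ and an asymptotically mixed normal term of order $n^{-H-1/2}$. They based a test of independence on this, with a centering and a scale computed from the paths. Boguslavskaya [3] then showed that, for Brownian paths, the two-sided test comparing two resolutions has limiting power below its level whenever $0<|r|<1$. Rejecting for small values instead gives power above the level.

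These results concern one or two frequencies at a time. We show that the whole sequence behaves very differently. It determines $r$ exactly, with no knowledge of $H$, of the variances or of the endpoints. For Brownian motion it even determines both paths, up to the obvious symmetries.

Related work concerns Riemann sums. Limit laws for their errors at one frequency appear in [1, 8], and Pinelis [15] computed covariances of Brownian Riemann sums at neighboring frequencies. Recovering Fourier coefficients from Riemann sums by Möbius inversion is classical [5, 10]. That problem is linear, whereas $\rho_n$ is one nonlinear combination of five Riemann sums. Our use of lagged products adapts the Fourier method of Malliavin and Mancino [11] for volatility, and the idea of iterating that method appears in [2]. The sign changes used for $H<1/2$ are in the spirit of the resampling of sign clusters of the Gaussian free field [9].

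The rest of this section states the results. Section 2 proves a strong law for discretization errors, averaged over frequencies. Section 3 recovers the parameters and the unordered pairs. Section 4 decides when the pairs determine the paths.

### 1.1 Notation and main results

Let $\mathbf C_0$ be the space of continuous $x:[0,1]\to\mathbb R^2$ with $x(0)=0$. For $H\in(0,1)$ and $r\in(-1,1)$, let $\mathbf P_{H,r}$ be the law of the centered Gaussian process $X$ with
$$\mathbf E\,X(s)X(t)^{\mathrm T}=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right)\Sigma_r,\qquad \Sigma_r=\begin{pmatrix}1&r\\ r&1\end{pmatrix}.$$
Throughout, $\alpha=H+\frac12$, and $c,C$ are positive constants that may change from line to line.

The sequence $(\rho_n)$ has two invariances. First, it is unchanged by the four-element group $G$ generated by $x\mapsto-x$ and $(x_1,x_2)\mapsto(x_2,x_1)$. Second, since $x(0)=0$ and the other sampling times are symmetric about $1/2$, it depends only on the *fold* of $x$, that is, the map
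$$t\mapsto\{x(t),x(1-t)\}.$$
Our first theorem says that nothing else is lost.

**Theorem 1.1.** *There are Borel sets $\Omega_{H,r}\subset\mathbf C_0$ with $\mathbf P_{H,r}(\Omega_{H,r})=1$, on which every $\rho_n$ is defined, such that the following hold for all $x\in\Omega_{H,r}$ and $\tilde x\in\Omega_{\tilde H,\tilde r}$.*

1. *If $\rho_n(x)-\rho_n(\tilde x)=o(n^{-\alpha})$, then $\tilde H=H$ and $\tilde r=r$.*
2. *If $\rho_n(x)-\rho_n(\tilde x)=o(n^{-\alpha-\min(\alpha,1)})$, then $\tilde x$ has the same fold as $\sigma x$ for some $\sigma\in G$. In particular, $\rho_n(x)=\rho_n(\tilde x)$ for every $n$.*

**Theorem 1.2.** *Under $\mathbf P_{H,r}$, the conditional law of $X$ given $(\rho_n)_{n\ge2}$ is almost surely*

1. *uniform on the four paths $\sigma X$, $\sigma\in G$, if $H\ge1/2$;*
2. *without atoms, if $H<1/2$.*

The proof of Theorem 1.1 computes $H$ and $r$ from the sequence by explicit iterated limits. The formula for $r$ is (3.5).

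### 1.2 Hypothesis testing

**Corollary 1.3.** *Fix $H$ and $\varepsilon>0$. There are tests of $r=0$, based only on $\rho_2,\dots,\rho_N$, that have level at most $\varepsilon$ and that, under any $r\ne0$, almost surely reject for all large $N$.*

*Proof.* Take a compact $\mathcal K\subset\Omega_{H,0}$ with $\mathbf P_{H,0}(\mathcal K)\ge1-\varepsilon$. Reject when no path in $\mathcal K$ produces the observed $\rho_2,\dots,\rho_N$. The rejection events increase with $N$, and each $\rho_n$ is continuous on $\mathcal K$. If $x\in\Omega_{H,r}$ is never rejected, compactness gives a path in $\mathcal K$ with the same infinite sequence. Then $r=0$ by Theorem 1.1. ∎

This is an existence statement, and we make no claim about rates.

## 2 Results on discretization errors

Define the trapezoidal error of a function $u$ by
$$T_nu=\frac1n\sum_{k=0}^{n-1}\frac{u(k/n)+u((k+1)/n)}2-\int_0^1u\,dt.$$
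Let $\mathcal P$ be the space of real polynomials of degree at most two on $\mathbb R^2$. For $f,g\in\mathcal P$, put
$$e_n(f)=n^\alpha T_n\big(f(X)\big),\qquad [f,g]=\nabla f^{\mathrm T}\Sigma_r\nabla g\in\mathcal P .$$

### 2.1 Representation of the errors as Wiener integrals

We use the harmonizable representation
$$X(t)=\int_{\mathbb R}(e^{it\lambda}-1)\sqrt{\varphi(\lambda)}\,W(d\lambda),\qquad \varphi(\lambda)=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\,|\lambda|^{-2\alpha},\tag{2.1}$$
where $W$ is a two-dimensional Hermitian white noise with covariance $\Sigma_r$. For real $w\in C^2[0,1]$, put
$$k_n^w(\lambda)=n^\alpha\sqrt{\varphi(\lambda)}\;T_n(we^{i\lambda\cdot}),\qquad \hat w(\lambda)=\int_0^1w(t)e^{i\lambda t}dt .$$

**Lemma 2.1.** *For integers $1\le L\le n$, the following bounds hold in $L^2(\mathbb R)$:*
$$\|k_n^1\|\le C,\qquad \|k_n^w\mathbf 1_{|\lambda|>L}\|\le C\left(\|w\|_\infty+n^{-1/2}\|w\|_{C^2}\right),$$
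$$\Big\|k_n^w\mathbf 1_{|\lambda|>L}-\sum_{0<|k|\le L}\sqrt{\varphi(2\pi k)}\,\hat w(\cdot-2\pi kn)\Big\|\le C\left(L^{-H}\|w\|_\infty+Ln^{-1/3}\|w\|_{C^2}\right).$$

*Proof.* Put
$$a(\theta)=\sqrt{\varphi(\theta)}\Big(\frac{1+e^{i\theta}}2-\int_0^1e^{i\theta t}dt\Big),\qquad s_n(\lambda)=\frac1n\sum_{j=0}^{n-1}w(j/n)e^{i\lambda j/n}.$$
The factor in parentheses has a double zero at $0$, and $\alpha<3/2$. Hence $a$ is Hölder of order $1/3$ on $\mathbb R$, with $a(0)=0$ and $|a(\theta)|\le C(1+|\theta|)^{-\alpha}$. Also $a(2\pi k)=\sqrt{\varphi(2\pi k)}$ for $k\neq0$.

Replacing $w$ by $w(j/n)$ on each cell $[j/n,(j+1)/n]$ turns $k_n^w$ into $a(\lambda/n)s_n(\lambda)$. On one cell, the trapezoidal error of $u=(w-w(j/n))e^{i\lambda\cdot}$ is at most $C\min(n^{-1}\sup|u|,\,n^{-3}\sup|u''|)$. For $|\lambda|\ge1$ these errors sum to at most $C\|w\|_{C^2}\,n^{-1}\min(1,|\lambda|/n)$. Since $1<2\alpha<3$, the replacement costs at most $Cn^{-1/2}\|w\|_{C^2}$ in $L^2(|\lambda|>1)$. For $w=1$ it is exact at every $\lambda$.

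The function $s_n$ has period $2\pi n$. By Parseval's identity, $|s_n|^2$ has integral at most $2\pi\|w\|_\infty^2$ over each interval $J_k=2\pi kn+[-\pi n,\pi n]$. With the decay of $a$, this proves the first two bounds. It also shows that the intervals with $|k|>L$ contribute at most $CL^{-H}\|w\|_\infty$ to the third.

Finally, let $|\lambda|\le\pi n$. We have $\hat w(\lambda)=s_n(\lambda)\int_0^1e^{i\lambda t/n}dt+O(\|w\|_{C^1}/n)$, and the reciprocal of the integral is $1+O(|\lambda|/n)$. Moreover $|\hat w(\lambda)|\le C\|w\|_{C^1}/(1+|\lambda|)$ on $\mathbb R$. Thus $s_n(\lambda)=\hat w(\lambda)+O(\|w\|_{C^1}/n)$. By the Hölder bound on $a$,
$$\big\|a(\cdot/n)s_n\mathbf 1_{J_k}-a(2\pi k)\hat w(\cdot-2\pi kn)\big\|\le Cn^{-1/3}\|w\|_{C^1}.$$
Sum over $|k|\le L$. The indicator $\mathbf 1_{|\lambda|>L}$ affects only $k=0$, where $a(0)=0$. ∎

### 2.2 Almost sure convergence of averages over frequencies

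For a sequence $(a_n)$, write $\langle a_n\rangle=\lim_{j\to\infty}2^{-j}\sum_{2^j<n\le2^{j+1}}a_n$ when the limit exists. Define
$$K(t)=4\pi\sum_{k\ge1}\varphi(2\pi k)\cos2\pi kt,\qquad \gamma_h(f,g)=\int_0^1[f,g](X(t))\,K(ht)\,dt .$$

**Proposition 2.2.** *Almost surely, $e_n(f)=O(n^\varepsilon)$ for all $f\in\mathcal P$ and $\varepsilon>0$, and*
$$\Big\langle\prod_{i=1}^d e_{n+h_i}(f_i)\Big\rangle=\sum_{\text{pairings of }\{1,\dots,d\}}\ \prod_{\text{pairs }\{i,j\}}\gamma_{h_i-h_j}(f_i,f_j)\tag{2.2}$$
*for all $d\geq1$, all $f_i\in\mathcal P$ and all integers $h_i\ge0$. The right side is zero for odd $d$.*

*Proof.* By multilinearity it suffices to treat fixed $f_i$ and $h_i$. Let $N$ be large, $L=\lceil N^{1/20}\rceil$, and $N<n,m\le3N$. In this proof, $O(\cdot)$ means a bound in every $L^p$, $p<\infty$. For variables in the first few Wiener chaoses an $L^2$ bound suffices, by hypercontractivity.

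*Step 1: linearization.* Let $Y$ be the part of (2.1) with $|\lambda|\le L$, and let $U(t)=\int_{|\lambda|>L}e^{it\lambda}\sqrt\varphi\,dW$. Then $Y$ and $U$ are independent, $X=Y-U(0)+U$, and $U(t)=O(L^{-H})$. Since $Y=\mathbf E[X\mid Y]$, we have $\|Y\|_\infty=O(1)$. The $j$th derivative of $Y$ has variance at most $CL^{2j}$, so $\|Y\|_{C^2}=O(L^3)$. Now
$$f(X)=\nabla f(Y)\cdot U+f(Y-U(0))-U(0)^{\mathrm T}\nabla^2f\,U+\tfrac12U^{\mathrm T}\nabla^2f\,U.$$

Apply $n^\alpha T_n$. The second term gives $O(n^{\alpha-2}L^6)$, and the third gives $O(L^{-H})$ by Lemma 2.1. For the fourth, put $\varphi_L=\varphi\mathbf 1_{|\lambda|>L}$. The stationary process $U_iU_j-\mathbf EU_iU_j$ has spectral density at most
$$2\varphi_L*\varphi_L(\lambda)\le4\|\varphi_L\|_1\varphi(\lambda/2)\le CL^{-2H}\varphi(\lambda).$$
Since $T_n$ annihilates constants and $\|k_n^1\|\le C$, this term also gives $O(L^{-H})$. Therefore
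$$e_n(f)=Z_n(f)+O(L^{-H}),\qquad Z_n(f)=n^\alpha T_n(\nabla f(Y)\cdot U)=O(1).$$
All moments of $e_n(f)$ are thus bounded, and the Borel–Cantelli lemma gives the first claim.

*Step 2: conditional covariances.* Given $Y$, the variables $Z_n(f)$ are centered and jointly Gaussian. By Lemma 2.1 and Plancherel's identity,
$$\mathbf E[Z_n(f)Z_m(g)\mid Y]=2\pi\!\!\sum_{0<|j|,|k|\le L}\!\!\sqrt{\varphi(2\pi j)\varphi(2\pi k)}\int_0^1[f,g](Y)\,e^{2\pi i(km-jn)t}dt+O(L^{-H}).$$
Integration by parts shows that the terms with $|km-jn|\ge\sqrt N/2$ contribute $O(L^5N^{-1/2})$ in total. If $m=n+h$ with $h$ fixed, only the terms $j=k$ remain. The covariance is then $\gamma_h^Y(f,g)+O(L^{-H})$, where $\gamma^Y$ is defined with $Y$ in place of $X$. Also $\gamma^Y_h=\gamma_h+O(L^{-H})$.

*Step 3: averaging.* Let $\Pi_n=\prod_iZ_{n+h_i}(f_i)$, and let $\mathcal W$ be the right side of (2.2) formed with $\gamma^Y$. Wick's formula gives $\mathbf E[\Pi_n\mid Y]=\mathcal W+O(L^{-H})$.

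Apart from a fraction $O(L^2N^{-1/2})$, the pairs $(n,m)\in(N,2N]^2$ satisfy $|km-jn|>\sqrt N$ for all $0<|j|,|k|\le L$. For those pairs, every factor of $\Pi_n$ has conditional covariance $O(L^{-H})$ with every factor of $\Pi_m$. Hence $\mathbf E[\Pi_n\Pi_m\mid Y]=\mathcal W^2+O(L^{-H})$, and so
$$\mathbf E\Big(\frac1N\sum_{N<n\le2N}\Pi_n-\mathcal W\Big)^2\le CL^{-H}.$$
The same bound holds with $e_n,\gamma$ in place of $Z_n,\gamma^Y$. It is summable along $N=2^j$. ∎

**Lemma 2.3.** *A continuous function $u$ with $u(t)=u(1-t)$ is determined by the numbers $b_h=\int_0^1u(t)K(ht)\,dt$, $h\ge0$.*

*Proof.* Let $u_h=\int_0^1u(t)\cos2\pi ht\,dt$. Then $b_0=K(0)u_0$, and $b_h=4\pi\varphi(2\pi)\sum_{k\ge1}k^{-2\alpha}u_{kh}$ for $h\ge1$. Since $2\alpha>1$ and the $u_h$ are bounded, Möbius inversion is justified by absolute convergence. It gives $4\pi\varphi(2\pi)u_h=\sum_{k\ge1}\text{Möb}(k)\,k^{-2\alpha}b_{kh}$. The sine coefficients of $u$ vanish. ∎

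## 3 Results on empirical correlations

### 3.1 Expansion of the empirical correlation

Let $x$ be a path not contained in a line, so that $|\rho|<1$. Put $y_i=(x_i-\bar x_i)/\sqrt{D_i}$. From now on we write polynomials in the coordinates $y$. This is allowed because Proposition 2.2 holds for all polynomials simultaneously. In these coordinates,
$$[f,g]=\nabla f^{\mathrm T}S\nabla g,\qquad S=\begin{pmatrix}1/D_1&r/\sqrt{D_1D_2}\\ r/\sqrt{D_1D_2}&1/D_2\end{pmatrix}.$$
Define
$$p_\pm=y_1^2\pm y_2^2,\qquad \psi=y_1y_2-\frac\rho2\,p_+=\frac12y^{\mathrm T}Qy,\qquad Q=\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}.$$
Since $\det Q<0$, the matrix $SQ$ has eigenvalues $\lambda_1>0>\lambda_2$. Choose a matrix $M$, as a Borel function of $(S,\rho)$, with $MSM^{\mathrm T}=I$ and $Q=M^{\mathrm T}\operatorname{diag}(\lambda_1,\lambda_2)M$. The linear forms $\xi=My$ satisfy
$$[\xi_i,\xi_j]=\delta_{ij},\qquad\psi=\tfrac12(\lambda_1\xi_1^2+\lambda_2\xi_2^2).$$

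For a linear functional $\ell$ on $\mathcal P$, put
$$\phi_\ell=-\frac12\sum_{i=1}^2\lambda_i\ell(\xi_i)\xi_i-\frac14\ell(\psi)p_+-\frac14\ell(p_+)\psi+\frac\rho8\ell(p_-)p_- .$$
The bilinear form $q(\ell,\ell')=\ell'(\phi_\ell)$ is symmetric. Let $c_\pm$ be the coefficient of $\xi_1\xi_2$ in $p_\pm$, and put $\chi=-\frac14c_+\psi+\frac\rho8c_-p_-$. The coefficients of $\xi_1,\xi_2,\xi_1\xi_2$ in $\phi_\ell$ are then
$$-\tfrac12\lambda_1\ell(\xi_1),\qquad-\tfrac12\lambda_2\ell(\xi_2),\qquad\ell(\chi).\tag{3.1}$$
The forms $\psi,p_+,p_-$ are a basis of the quadratic forms. Hence $(c_+,c_-)\ne(0,0)$, and $\chi\ne0$ whenever $\rho\ne0$.

Finally, put $\Delta(f)=f(y(1))-f(y(0))$, $\mu=-\Delta(\psi)/2$, and
$$E_n(f)=\frac1n\sum_{k=0}^{n-1}f(y(k/n))-\int_0^1f(y)\,dt=n^{-\alpha}e_n(f)-\frac{\Delta(f)}{2n}.$$

**Lemma 3.1.** *As $n\to\infty$, $\ \rho_n=\rho+E_n(\psi)+q(E_n,E_n)+O(\|E_n\|^3)$.*

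*Proof.* Write $a=E_n(y_1y_2)$, $b_i=E_n(y_i^2)$ and $z_i=E_n(y_i)$. Then
$$\rho_n=(\rho+a-z_1z_2)(1+b_1-z_1^2)^{-1/2}(1+b_2-z_2^2)^{-1/2}.$$
The linear term is $a-\frac\rho2(b_1+b_2)=E_n(\psi)$. The quadratic term is
$$-\psi(z)-\tfrac12a(b_1+b_2)+\tfrac\rho8\left(3b_1^2+2b_1b_2+3b_2^2\right)=-\psi(z)-\tfrac12E_n(\psi)(b_1+b_2)+\tfrac\rho8(b_1-b_2)^2,$$
which equals $q(E_n,E_n)$. ∎

**Lemma 3.2.** *Almost surely, $X$ is not contained in a line, every $\rho_n$ is defined, $\rho\neq0$, $D_1\ne D_2$, and $\Delta(f)\ne0$ for $f\in\{\xi_1,\xi_2,\psi,\chi\}$.*

*Proof.* The first two claims follow from the nondegeneracy of the finite-dimensional laws. For the others, we show that
$$\Big(X(1),\ \bar X,\ \int X_1^2,\ \int X_2^2,\ \int X_1X_2\Big)\in\mathbb R^7$$
has a density. By the Bouleau–Hirsch criterion [12, Section 2.1], it suffices that the seven Malliavin derivatives be almost surely linearly independent.

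A linear relation among them reads $a\cdot h(1)+\int_0^1(b+BX)\cdot h\,dt=0$ for all $h$ in the Cameron–Martin space, with $a,b\in\mathbb R^2$ and $B$ symmetric. That space is dense in $\mathbf C_0$, so $a=0$ and $b+BX\equiv0$. Since $X$ is not contained in a line, $B=0$ and $b=0$.

It follows that $\rho\ne0$ and $D_1\ne D_2$. Given the last five coordinates, $X(1)$ has a density and each listed $f$ is a fixed nonconstant polynomial in $x$. Hence $\Delta(f)\neq0$. ∎

Take the Borel set on which the conclusions of Proposition 2.2 and Lemma 3.2 hold, and let $\Omega_{H,r}$ be the intersection of its four images under $G$. On this set $\|E_n\|=O(n^{-\min(\alpha,1)+\varepsilon})$, so Lemma 3.1 gives
$$\rho_n=\rho+\frac\mu n+n^{-\alpha}\big(e_n(\psi)+o(1)\big).\tag{3.2}$$
The remainder $R_n=\rho_n-\rho-\mu/n-n^{-\alpha}e_n(\psi)$ satisfies
$$R_n=\frac{q(e_n,e_n)}{n^{2\alpha}}-\frac{e_n(\phi_\Delta)}{n^{1+\alpha}}+\frac{q(\Delta,\Delta)}{4n^2}+o\big(n^{-\alpha-\min(\alpha,1)}\big).\tag{3.3}$$
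For $H\ge1/2$, (3.2) is the decomposition studied in [7].

### 3.2 Recovery of the parameters: Proof of Theorem 1.1, Part 1

Fix $x$ and $\tilde x$ as in Part 1. Every object defined above has a version for each path. We call an object *common* if its two versions agree. For instance, $\rho=\lim\rho_n$ is common.

By (3.2) and (2.2),
$$\big\langle n^{2\alpha}(\rho_{n+1}-\rho_n)^2\big\rangle=2\int_0^1[\psi,\psi](y(t))\,\big(K(0)-K(t)\big)\,dt\in(0,\infty).$$
By the hypothesis, the left side has the same value when $\rho_n(x)$ is replaced by $\rho_n(\tilde x)$. For $\tilde x$ it is also positive and finite with $\tilde\alpha$ in place of $\alpha$. Hence $\tilde H=H$, and $K$ is common.

Write $f^\circ(t)=f(y(t))+f(y(1-t))$. Then
$$e_n(f)=\tfrac12n^\alpha T_nf^\circ,\qquad\gamma_h(f,g)=\tfrac12\int_0^1[f,g]^\circ(t)K(ht)\,dt.$$

**Lemma 3.3.** *Let polynomials $f,g\in\mathcal P$ be chosen for each of the two paths.*

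1. *If $\gamma_h(f,g)$ is common for all $h\ge0$, then $[f,g]^\circ$ is common.*
2. *This is the case if $e_n(f)$ and $e_n(g)$ are common up to $o(1)$, and in particular if $f^\circ$ and $g^\circ$ are common.*
3. *If $f$ is not constant, then $f^\circ\not\equiv0$.*

*Proof.* Part 1 is Lemma 2.3. Part 2 follows from $\gamma_h(f,g)=\langle e_n(f)e_{n+h}(g)\rangle$, since errors $o(1)$ do not affect such averages, by the Cauchy–Schwarz inequality. If $f^\circ\equiv0$, then $\gamma_0(f,f)=\langle e_n(f)^2\rangle=0$. The affine map $\nabla f$ then vanishes along the path, hence identically. ∎

If $\alpha\ge1$, then $\mu=\langle n(\rho_n-\rho)\rangle$ is common. If $\alpha<1$, the term $\mu/n$ in (3.2) is negligible. In both cases $e_n(\psi)$ is common up to $o(1)$.

Put $\psi_k=\frac12(\lambda_1^k\xi_1^2+\lambda_2^k\xi_2^2)$, so that $\psi_1=\psi$ and $[\psi,\psi_k]=2\psi_{k+1}$. By Lemma 3.3 and induction, $\psi_k^\circ$ is common for all $k\ge2$. So are the numbers
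$$m_k=\int_0^1\psi_k^\circ\,dt=a_1\lambda_1^k+a_2\lambda_2^k,\qquad a_i=\int_0^1\xi_i^2\,dt>0 .$$
They satisfy $m_{k+2}=(\lambda_1+\lambda_2)m_{k+1}-\lambda_1\lambda_2m_k$, and
$$m_2m_4-m_3^2=a_1a_2\lambda_1^2\lambda_2^2(\lambda_1-\lambda_2)^2>0.$$
The equations for $k=2,3$ therefore determine $\lambda_1$ and $\lambda_2$.

Let $J$ be the matrix exchanging the two coordinates. Then $\int yy^{\mathrm T}dt=\Sigma_\rho$ and $\Sigma_\rho Q=(1-\rho^2)J$. Since $m_2=\int[\psi,\psi]\,dt=\operatorname{tr}(SQ\Sigma_\rho Q)$, we obtain
$$\lambda_1+\lambda_2=2S_{12}-\rho\operatorname{tr}S,\qquad \frac{m_2}{1-\rho^2}=\operatorname{tr}S-2\rho S_{12},\qquad\lambda_1\lambda_2=-(1-\rho^2)\det S.\tag{3.4}$$
As $|\rho|<1$, these equations determine $S_{12}$, $\operatorname{tr}S$ and $\det S$. In particular,
$$\frac r{\sqrt{1-r^2}}=\frac{S_{12}}{\sqrt{\det S}}=\frac{\lambda_1+\lambda_2+\rho\,m_2/(1-\rho^2)}{2\sqrt{-(1-\rho^2)\lambda_1\lambda_2}}\tag{3.5}$$
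is common. ∎

### 3.3 Recovery of the fold: Proof of Theorem 1.1, Part 2

By (3.4), after exchanging the coordinates of $\tilde x$ if necessary, $S$ is common. So are $D_1$, $D_2$ and $M$. The functions $(\xi_1^2)^\circ$ and $(\xi_2^2)^\circ$ are linear combinations of $\psi_2^\circ$ and $\psi_3^\circ$ with common coefficients, so they are common.

Consequently $e_n(\psi)$, which we knew only up to $o(1)$, is *exactly* common. We can therefore subtract it and read the next order. Since $R_n=o(1/n)$, the number $\mu$ is common. Hence $R_n$ is common up to $o(n^{-\alpha-\min(\alpha,1)})$.

Put $g_i=\xi_i^2/2$ and $\mathcal L_if=[f,g_i]=\xi_i\,\partial f/\partial\xi_i$. By Lemma 3.3, if $f^\circ$ is common then so is $(\mathcal L_if)^\circ$.

**Lemma 3.4.** *Let $u\in\{\xi_1,\xi_2,\xi_1\xi_2\}$. One can choose a functional $\ell$ for each path so that $(\mathcal L_1\phi_\ell)^\circ$ and $(\mathcal L_2\phi_\ell)^\circ$ are common and, for the path $x$, the coefficient of $u$ in $\phi_\ell$ is nonzero.*

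*Proof.* Suppose first that $\alpha\ge1$, and take $\ell=\Delta$. The coefficients (3.1) are nonzero by Lemma 3.2. If $\alpha>1$, then $q(\Delta,\Delta)=4\lim n^2R_n$ is common, and (3.3) shows that $e_n(\phi_\Delta)$ is common up to $o(1)$. If $\alpha=1$, then
$$\langle n^2R_n\,e_{n+h}(g_i)\rangle=-\gamma_h(\phi_\Delta,g_i),$$
because odd products average to zero. In both cases Lemma 3.3 applies.

Now let $\alpha<1$. By (3.3), $q(e_n,e_n)$ is common up to $o(1)$. Put $g=g_1+g_2$ and $\ell_s(f)=[f,g]^\circ(s)$. Formula (2.2) with four factors gives
$$\begin{aligned}&\big\langle q(e_n,e_n)\,e_{n+h}(g_i)\,e_{n+k}(g)\big\rangle-\big\langle q(e_n,e_n)\big\rangle\,\gamma_{h-k}(g_i,g)\\&\qquad=2q\big(\gamma_h(\cdot,g_i),\gamma_k(\cdot,g)\big)=\int_0^1\gamma_h(\phi_{\ell_s},g_i)\,K(ks)\,ds .\end{aligned}$$
The left side is common, and $\ell_s=\ell_{1-s}$. By Lemma 2.3, $\gamma_h(\phi_{\ell_s},g_i)$ is common for every $s$ and $h$. Hence so is $(\mathcal L_i\phi_{\ell_s})^\circ$. Finally, $\ell_s(\xi_i)=\xi_i^\circ(s)$ and $\ell_s(\chi)=2\chi^\circ(s)$. By Part 3 of Lemma 3.3, each coefficient in (3.1) is nonzero for some $s$. ∎

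On $\mathcal P$, the operators
$$\mathcal L_1(2-\mathcal L_1)(1-\mathcal L_2),\qquad\mathcal L_2(2-\mathcal L_2)(1-\mathcal L_1),\qquad\mathcal L_1\mathcal L_2$$
extract the terms in $\xi_1$, $\xi_2$ and $\xi_1\xi_2$, respectively. So for each of these three monomials $u$, Lemma 3.4 gives $a\,u^\circ=\tilde a\,\tilde u^\circ$ with $a\ne0$, where tildes refer to $\tilde x$.

By Lemma 3.3, $a^2[u,u]^\circ$ is then common. But $[u,u]$ is $1$ or $\xi_1^2+\xi_2^2$, so $[u,u]^\circ$ is itself common and nonzero. Thus $\tilde a=\pm a$. The two versions of $\xi_1^\circ$, $\xi_2^\circ$ and $(\xi_1\xi_2)^\circ$ therefore differ by signs $\epsilon_1,\epsilon_2,\epsilon_3$. Since $[\xi_1\xi_2,\xi_1]=\xi_2$, Lemma 3.3 gives $\epsilon_3\epsilon_1=\epsilon_2$.

The number $\int\xi_1\xi_2\,dt=(M\Sigma_\rho M^{\mathrm T})_{12}$ is common, and we claim that it is nonzero. Otherwise conjugation by $M$ would diagonalize both $SQ$ and $\Sigma_\rho Q=(1-\rho^2)J$. Then $J$ would commute with $SQ$. It commutes with the invertible matrix $Q$, so it would commute with $S$, contrary to $D_1\ne D_2$. Hence $\epsilon_3=1$. Replacing $\tilde x$ by $-\tilde x$ if necessary, all three signs are $1$.

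Now $f^\circ$ is common for every $f\in\mathcal P$. An unordered pair of vectors $\{v,w\}$ is determined by $v+w$ and $vv^{\mathrm T}+ww^{\mathrm T}$, so the fold of $y$ is common. In particular $\{y(0),y(1)\}$ is common. Since $\psi(y(1))-\psi(y(0))=-2\mu$ is common and nonzero, $y(0)$ is common. Finally, $x_i=\sqrt{D_i}\,(y_i-y_i(0))$, so the fold of $x$ is common. ∎

## 4 Results on unfolding the paths

Extend $X$ to $\mathbb R$ by (2.1). For $t\ge0$ put
$$X_-(t)=X(\tfrac12+t)-X(\tfrac12-t),\qquad X_+(t)=X(\tfrac12+t)+X(\tfrac12-t)-2X(\tfrac12).$$
The two branches of the fold meet at the zeros of $X_-$. Some letters from earlier sections are reused below.

### 4.1 The case $H\ge1/2$: Proof of Theorem 1.2, Part 1

We claim that $X_-$ almost surely has no zero in $(0,\frac12]$. For $H=\frac12$ it is an invertible linear image of planar Brownian motion, which does not return to the origin. For $H>\frac12$, fix $\frac12<\theta<H$ and $\delta>0$. By Hölder continuity, a zero in $[\delta,\frac12]$ forces, for all large $n$, $|X_-(k/n)|\le n^{-\theta}$ for some $k/n\in[\delta,1]$. The latter event has probability $O(n^{1-2\theta})$, which proves the claim.

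If the branches of $x$ meet only at $t=\frac12$, then by continuity $x$ is the only path in $\mathbf C_0$ with its fold. By Theorem 1.1, the conditional law is therefore carried by the orbit $GX$. It is uniform because $\mathbf P_{H,r}$ and $(\rho_n)$ are $G$-invariant. ∎

### 4.2 The case $H<1/2$: estimates of Toeplitz determinants

From now on $\frac12<\alpha<1$, so that
$$\eta:=\alpha^2+(1-\alpha)^2<1.$$
We shall change the sign of $X_-$ after one of its zeros. The difficulty is to choose the zero so that the new path is still typical.

**Lemma 4.1.** *The processes $X_+$ and $X_-$ are independent. For a suitable $c$, the process $V(u)=ce^{-Hu}\Sigma_r^{-1/2}X_-(e^u)$, $u\in\mathbb R$, has independent stationary coordinates with covariance*
$$\frac1{2\pi}\int_{\mathbb R}e^{iu\lambda}(1+\lambda^2)^{-\alpha}e^{b(\lambda)}d\lambda,$$
*where $b$ is even and smooth, and $|b|+|b'|+|b''|\le C(1+\lambda^2)^{-1}$.*

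*Proof.* In (2.1), the kernels of $X_+(t)$ and $X_-(t)$ are $2e^{i\lambda/2}\sqrt\varphi$ times $\cos t\lambda-1$ and $i\sin t\lambda$, respectively. The two families are orthogonal by parity.

Substituting $\lambda=e^v$ shows that each coordinate of $V$ has the law of a moving average with kernel proportional to $e^{-Hv}\sin e^v$. The Fourier transform of this kernel is $\Gamma(s)\sin(\pi s/2)$, with $s=-H+i\lambda$. So the spectral density is proportional to the positive function $|\Gamma(-H+i\lambda)|^2(\cosh\pi\lambda-\cos\pi H)$. To conclude, use Stirling's expansion
$$\log|\Gamma(-H+i\lambda)|^2=\log2\pi-2\alpha\log|\lambda|-\pi|\lambda|+O(\lambda^{-2}),$$
which may be differentiated termwise. ∎

We approximate $V$ by stationary sequences with spectral densities
$$w_n(\theta)=n^{1-2\alpha}\,|1-e^{-1/n+i\theta}|^{-2\alpha}\exp\sum_{l\in\mathbb Z}b(n\theta+2\pi ln).$$
Integrals over the circle are taken with respect to $d\theta/2\pi$. Let $\mathcal D_m(w)$ be the $m\times m$ Toeplitz determinant with symbol $w$, with $\mathcal D_0=1$, and let $\omega_\beta=|1-e^{i\theta}|^{2\beta}$.

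We use two classical facts [4, Chapter 10]. The strong Szegő theorem states that, if $\log w$ is real and $C^2$ with Fourier coefficients $l_j$, then
$$\mathcal D_m(w)\sim\mathcal E(w)\,e^{ml_0},\qquad\mathcal E(w)=\exp\sum_{j\ge1}j|l_j|^2.\tag{4.1}$$
The pure Fisher–Hartwig determinant is, for $\beta>0$,
$$\mathcal D_m(\omega_\beta)=\prod_{j=1}^m\frac{\Gamma(j)\Gamma(j+2\beta)}{\Gamma(j+\beta)^2}\ge c\,(m+1)^{\beta^2}.\tag{4.2}$$

**Lemma 4.2.** *Let $0<\beta<1$, and let $z$ be a real function with $z$ and $\omega_\beta e^z$ integrable. Then $\mathcal D_m(\omega_\beta e^z)\ge\mathcal D_m(\omega_\beta)\exp(-Cm\|z\|_1)$.*

*Proof.* Let $P$ be a polynomial of degree less than $m$ with $\int|P|^2\omega_\beta=1$. The function $|P(\zeta)|^2|1-\zeta|^{2\beta}$ is subharmonic on $\mathbb C$, so its mean on $|\zeta|=s$ is at most $1$ for $s\le1$. Applying this to the reversed polynomial bounds the mean by $s^{2m}$ for $s\ge1$. Averaging over discs of radius $1/m$ gives $|P|^2\omega_\beta\le Cm$ on the unit circle.

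Choose a basis $P_1,\dots,P_m$ of these polynomials that is orthonormal for $\omega_\beta$ and orthogonal for $\omega_\beta e^z$. At each point, $\sum_j|P_j|^2$ is the supremum of $|P|^2$ over normalized $P$, so $\omega_\beta\sum_j|P_j|^2\le Cm$. By Jensen's inequality,
$$\frac{\mathcal D_m(\omega_\beta e^z)}{\mathcal D_m(\omega_\beta)}=\prod_j\int|P_j|^2\omega_\beta e^z\ge\exp\int z\,\omega_\beta\sum_j|P_j|^2\ge e^{-Cm\|z\|_1}.\qquad∎$$

**Lemma 4.3.** *For $1\le m\le n$,*
$$\mathcal E(w_n)\le Cn^{\alpha^2},\qquad\mathcal D_m(w_n)\,\mathcal D_m(1/w_n)\ge c\,n^{2\alpha-1}m^\eta.$$

*Proof.* For $j\ge1$, the $j$th Fourier coefficient of $\log w_n$ is $\alpha e^{-j/n}/j+O\big(n^{-1}(1+j/n)^{-2}\big)$. Thus $\log\mathcal E(w_n)=\alpha^2\log n+O(1)$.

Write $w_n=c_n\omega_{-\alpha}e^{z_n}$, where $c_n=n^{1-2\alpha}e^{\alpha/n}$ and
$$z_n=-\alpha\log\Big(1+\frac{\sinh^2(1/2n)}{\sin^2(\theta/2)}\Big)+\sum_lb(n\theta+2\pi ln).$$
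Then $\|z_n\|_1\le C/n$. Lemma 4.2 and (4.2) give
$$\mathcal D_m(1/w_n)\ge c\,c_n^{-m}m^{\alpha^2},\qquad\mathcal D_{m-1}(w_n\omega_1)\ge c\,c_n^{m-1}m^{(1-\alpha)^2}.$$
Computing the Gram determinant in the basis $\zeta-1,\ \zeta(\zeta-1),\dots,\zeta^{m-2}(\zeta-1),\ 1$ gives
$$\mathcal D_m(w_n)=\mathcal D_{m-1}(w_n\omega_1)\cdot\min\Big\{\int|P|^2w_n:\ \deg P<m,\ P(1)=1\Big\}.$$

It remains to bound the minimum below by a constant. Let $h=\sum h_je^{ij\theta}$, where $h_j$ equals $1$ on $[0,n]$, vanishes outside $(-n,2n)$, and is linear in between. Since $1/w_n\le C(n^{-1}+n\omega_1)$, Parseval's identity gives $\int|h|^2/w_n\le C$. Hence $1=|\int P\bar h|^2\le C\int|P|^2w_n$. ∎

### 4.3 Changes of sign: Proof of Theorem 1.2, Part 2

**Proposition 4.4.** *Every Borel subset of $C(\mathbb R,\mathbb R^2)$ of full measure for $V$ contains paths $v,\tilde v$ such that, for some $\tau\in[0,1]$, $\tilde v=v$ on $(-\infty,\tau]$ and $\tilde v=-v$ on $[\tau,\infty)$.*

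*Proof.* *Step 1: laws invariant under a change of sign.* Let $\mathsf C$ be the Toeplitz matrix of $w_n$ on $\{-R,\dots,R\}$, with $R>n^2$, and let $\mathsf A=\mathsf C^{-1}$. Let $p$ be the joint density of two independent $\mathcal N(0,\mathsf C)$ vectors.

For $1\le k\le n$, obtain $\mathsf A^{(k)}$ from $\mathsf A$ by setting to zero the entries linking $\{j\le k\}$ with $\{j>k\}$. Define $q_k$ like $p$, with precision matrix $\mathsf A^{(k)}$. Then $q_k$ is invariant under changing the sign of all entries with $j>k$. Put $\bar q=\frac1n\sum_{k=1}^nq_k$.

For a set $I$ of indices, Jacobi's identity for complementary minors gives
$$\kappa(I):=\frac{\det\mathsf A_I\det\mathsf A_{I^c}}{\det\mathsf A}=\det\mathsf A_I\det\mathsf C_I=\frac{\det\mathsf C_I\det\mathsf C_{I^c}}{\det\mathsf C}.$$
Let $R\to\infty$ with $n$ fixed. By (4.1), $\kappa(\{j\le k\})\to\mathcal E(w_n)$. Since $w_n$ is bounded above and below, the entries of $\mathsf A$ converge to those of the Toeplitz matrix of $1/w_n$. So $\kappa(\{k<j\le l\})\to\mathcal D_{l-k}(w_n)\mathcal D_{l-k}(1/w_n)$. Fix $R=R(n)$ so that these finitely many quantities are within a factor $2$ of their limits.

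*Step 2: the terms $k<l$.* Let $I_1=\{j\le k\}$, $I_2=\{k<j\le l\}$ and $I_3=\{j>l\}$. The matrix $\mathsf A^{(k)}+\mathsf A^{(l)}-\mathsf A$ has the same diagonal blocks as $\mathsf A$. Its blocks $(1,2)$ and $(2,3)$ vanish, and its block $(1,3)$ is the negative of that of $\mathsf A$. It is therefore positive definite, with determinant $\det\mathsf A_{I_2}\det\mathsf A_{I_1\cup I_3}$. Gaussian integration and Lemma 4.3 give
$$\int\frac{q_kq_l}p=\frac{\det\mathsf A^{(k)}\det\mathsf A^{(l)}}{\det\mathsf A\,\det\mathsf A_{I_2}\det\mathsf A_{I_1\cup I_3}}=\frac{\kappa(I_1)\kappa(I_3)}{\kappa(I_2)}\le C\Big(\frac n{l-k}\Big)^{\eta}.$$
Since $\eta<1$, it follows that $n^{-2}\sum_{k\ne l}\int q_kq_l/p\le C$.

*Step 3: the terms $k=l$.* With $I=\{j\le k\}$, we have $q_k/p=\kappa(I)e^Z$, where $Z=\sum_{i=1}^2v_{i,I}^{\mathrm T}\mathsf A_{I,I^c}v_{i,I^c}$. Let $s_j$ be the singular values of $\mathsf A_I^{-1/2}\mathsf A_{I,I^c}\mathsf A_{I^c}^{-1/2}$. Then $\kappa(I)=\prod_j(1-s_j^2)^{-1}$, and under $q_k$,
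$$\mathbf EZ^2=2\sum_js_j^2\le2\log\kappa(I).$$
Since $\kappa(I)\le Cn^{\alpha^2}$ and $\alpha<1$, Chebyshev's inequality gives $q_k(q_k/p>n)=O(1/\log n)$, uniformly in $k$.

*Step 4: passage to the limit.* By Steps 2 and 3 and Markov's inequality, $\bar q(\bar q/p>M+1)\le C/M+o(1)$ for every $M>0$. Thus, uniformly over measurable $0\le\Phi\le1$,
$$\int\Phi\,\bar q\le(M+1)\int\Phi\,p+C/M+o(1).\tag{4.3}$$

Place index $j$ at time $j/n$, interpolate linearly, and extend by constants. On $|\lambda|\le\pi n$, the function $n^{-1}w_n(\lambda/n)$ is at most $C(1+\lambda^2)^{-\alpha}$, and it converges to $(1+\lambda^2)^{-\alpha}e^{b(\lambda)}$. So under $p$ the covariances converge to those of $V$, and increments over time $t$ have variance at most $C|t|^{2H}$. Hence $p$ converges weakly to the law of $V$.

By (4.3), the laws $\bar q$ are tight, and their limit points are absolutely continuous with respect to the law of $V$. Choose $k$ uniformly, draw $v$ from $q_k$, and obtain $\tilde v$ by changing the signs after $k$. Both paths have law $\bar q$. In any subsequential limit of $(v,\tilde v,k/n)$, the stated relation holds, and both paths almost surely lie in the given set. ∎

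*Proof of Theorem 1.2, Part 2.* Let $F$ be the process $V(u)V(u)^{\mathrm T}$, $u\in\mathbb R$, and let $\nu_F$ be the conditional law of $V$ given $F$. For integers $t$, put
$$\pi_t(V)=\nu_F\{v:\ v=V\text{ on }(-\infty,t]\}.$$
This sequence is stationary and nonincreasing, so it is almost surely constant in $t$. It therefore equals its limit $\nu_F(\{V\})$. A stationary Gaussian process with a spectral density is mixing, so this value is a deterministic constant $a$.

Apply Proposition 4.4 to the set where $\pi_0(V)=\nu_F(\{V\})=a$ and $V(2)\ne0$. We obtain two distinct paths in this set that have the same $F$ and agree on $(-\infty,0]$. Hence $a\ge2a$, and $a=0$. In particular, the conditional law of $V|_{(-\infty,-1]}$ given $F$ has no atoms. By Lemma 4.1, the same is true given $(F,X_+)$.

Now
$$X(\tfrac12\pm t)=X(\tfrac12)+\tfrac12X_+(t)\pm\tfrac12X_-(t),\qquad X(\tfrac12)=\tfrac12X_-(\tfrac12)-\tfrac12X_+(\tfrac12).$$
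The process $F$ determines each $X_-(t)$ up to sign. Given $(F,X_+)$, the fold of $X$ therefore has at most two possible values, one for each sign of $X_-(\frac12)$. The same holds for the sequence $(\rho_n)$.

Suppose that the conditional law of $X$ given $(\rho_n)$ had an atom with positive probability. Then some Borel function of $(\rho_n)$ would equal $X$ with positive probability, and hence so would some Borel function of $(F,X_+)$. But $X|_{[0,1]}$ determines $V|_{(-\infty,-1]}$, whose conditional law has no atoms. This is a contradiction. ∎
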